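# Analyzing Leakage in the Shuffle Model by Leaving One Report Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, users randomize their values and a shuffler hides who sent which report. Jurado, Gonze, Alvim and Palamidessi determined how well an uninformed adversary can then guess one user's value under $k$-ary randomized response. For $k=2$ they obtained a closed formula by a long manipulation of binomial sums. For general $k$ they obtained the order of the leakage by importing the maximum-load theorem for balls into bins.

In this paper, we derive both results from one identity, which computes a probability in two ways. Applied to the majority rule, it gives the closed formula in one line. Applied to a softened majority rule, it gives matching upper and lower bounds for general $k$, with explicit constants. The proof is self-contained and uses no binomial identity, tail estimate, second moment or limit theorem.

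**Index Terms:** quantitative information flow, shuffle model, randomized response, maximum load

## I. Introduction

Randomized response [1] protects a sensitive value by sometimes reporting a false one. Shuffling [2] adds a second protection by detaching the reports from their senders. Quantitative information flow (QIF) [3] measures the remaining risk by the success of an optimal adversary.

Jurado et al. [4] carried out this analysis for $n$ users, each of whom holds one of $k$ values and reports it truthfully with probability $p\ge 1/k$. Their *uninformed adversary* has a uniform prior on datasets, sees the shuffled reports, and guesses the value of a single target. Let $V$ be her probability of success. Their main result is that, for $k=2$,

$$V=\frac12+\frac{2p-1}{2^n}\binom{n-1}{\lfloor (n-1)/2\rfloor}. \tag{1}$$

Its counterpart for general $k$, in the range $n\ge k\ln k$, is

$$V=\frac1k+\frac{kp-1}{k-1}\,\Theta\!\left(\sqrt{\frac{\ln k}{kn}}\right). \tag{2}$$

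Their proofs first expand a product of channel matrices into a multinomial sum. For (1), this sum is split, reindexed and recombined. For (2), it is recognized as the expected load of the fullest of $k$ bins, and the estimate of that load is quoted from Raab and Steger [5].

We prove both statements without evaluating the sum. We set the target's report aside and ask how much putting it back changes the adversary's guess.

### A. Contribution

- We express the advantage of any guessing rule in two ways, with and without the target's report (Proposition 3).
- We read off (1) from this identity, for all $n$ and $p$ (Theorem 4).
- We prove (2) from the same identity, including the maximum-load estimate that [4] imports. The hidden constant lies between $1/5$ and $3$, uniformly in $n$, $k$ and $p$ (Theorem 7).
- With a few more lines, we obtain the order of the leakage with no restriction on $n$ and $k$ (Proposition 8).

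### B. Related Work

The link with the maximum load and the affine dependence on $p$ are due to Jurado et al. [4]. Proposition 1 reproves both by conditioning. Randomized response is written there as a mixture of the truth and uniform noise, as in Balle et al. [6]. Su et al. [7], [8] later studied two other measures for shuffled reports, re-identification and mutual information.

The idea behind our binary proof is classical in voting theory: a voter's agreement with the majority is governed by the chance that her vote is pivotal. See Penrose [9] and O'Donnell [10, Ch. 2]. Another short proof of (1) can be assembled from tools in Shvets [11, Lemma 2.3 and Eq. (8)]. One converts success probability to total variation, factors out the noise, and telescopes along a unimodal distribution. Our proof needs neither unimodality nor telescoping, but the saving over that route is modest. The larger saving is in (2), which that route does not address.

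For the maximum load, Raab and Steger [5] apply the first and second moment methods to binomial tails and obtain sharp high-probability bounds. Michelen [12] finds the asymptotic expectation for fixed $k$ in terms of Gaussian maxima. Orabona and Pál [13] bound the related maximum of independent random walks from below, using Stirling's formula and Mills' ratio.

Our softened rule is the exponential mechanism of McSherry and Talwar [14]. Using its stability to bound an expected maximum from *above* is a known technique [15], [16], and we claim no novelty for that half. Identity (11) below is a discrete analogue of Gaussian integration by parts for Gibbs averages [17]. For two-sided bounds on Gaussian soft maxima, see Chu and Raginsky [18]. We are not aware of an earlier proof of the maximum-load *lower* bound along these lines.

### C. Plan of the paper

Section II fixes the model, and Section III gives the basic identity. Sections IV and V apply it to binary and generic values. Section VI discusses the argument, and Section VII concludes. All proofs are in the Appendix.

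## II. Preliminaries

Throughout, $n\ge1$, the set $\mathcal K$ of values has size $k\ge2$, and $p\in[1/k,1]$. We put

$$\rho=\frac{kp-1}{k-1}\in[0,1].$$

### A. Randomized response and the shuffler

The dataset $X=(X_0,\dots,X_{n-1})$ is uniform on $\mathcal K^n$. The $k$-ary randomized response ($k$-RR) channel $\mathsf N$ turns each $X_i$, independently, into a report $Y_i$ with

$$\Pr(Y_i=y\mid X_i=x)=\frac{1-\rho}{k}+\rho\,\mathbf 1[x=y]. \tag{3}$$

This equals $p$ if $y=x$, and $(1-p)/(k-1)$ otherwise. The shuffle channel $\mathsf S$ applies an independent uniform permutation to $Y$ and publishes the result $Z$.

### B. Single-target vulnerability

The target is user $0$. The prior vulnerability is $1/k$, and the posterior vulnerability is

$$V=\sum_z\max_{w\in\mathcal K}\Pr(X_0=w,\,Z=z)=\mathbb E\max_{w\in\mathcal K}\Pr(X_0=w\mid Z).$$

This is the quantity written $V_{g_{\rm T}}[\pi\triangleright\mathsf{NS}]$ in [4]. Shuffling alone is the case $p=1$.

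## III. Leakage in terms of guessing rules

Let $H=(H_w)_{w\in\mathcal K}$ be the histogram of all $n$ reports, which can be read from $Z$. Let $G$ be the histogram of $Y_1,\dots,Y_{n-1}$. Thus $H=G+\mathbf e_{Y_0}$, where $\mathbf e_w$ is the unit vector at $w$. Define

$$\mathcal L=\frac1n\,\mathbb E\max_w H_w-\frac1k .$$

### A. Removing the noise

Since (3) is symmetric, we may regard the true value as a noisy copy of the report. The noise then only rescales the adversary's advantage.

**Proposition 1 (Noise rescales leakage).** *The reports are independent and uniform, $\Pr(Y_0=w\mid Z)=H_w/n$, and*

$$V=\frac1k+\rho\,\mathcal L. \tag{4}$$

So $\mathcal L$ is the additive leakage of the shuffle alone. Writing its expectation as a sum over histograms recovers the binomial and multinomial expressions of [4].

### B. Leaving the target out

**Definition 2 (Rule and advantage).** A *rule* $q$ assigns to each histogram $h$ a probability distribution $(q_w(h))_{w\in\mathcal K}$ on guesses. Its *advantage* in guessing the target's report is

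$$A(q)=\mathbb E\,q_{Y_0}(H)-\frac1k.$$

We can compute this expectation given all the shuffled reports, or given the reports of the other users.

**Proposition 3 (The advantage, computed twice).** *For every rule $q$,*

$$A(q)+\frac1k=\frac1n\,\mathbb E\sum_w H_w\,q_w(H)=\frac1k\,\mathbb E\sum_w q_w(G+\mathbf e_w). \tag{5}$$

*In particular $A(q)\le\mathcal L$, with equality if $q$ always guesses a most frequent value.*

## IV. Exact leakage of a binary value

Under the majority rule, the target's report changes the guess only when the other reports lie exactly at the threshold. The probability of this event is a single binomial term.

**Theorem 4 (Closed formula for a binary attribute).** *For $k=2$, every $n\ge1$ and every $p\in[1/2,1]$,*

$$V=\frac12+\frac{2p-1}{2^n}\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$

For intuition, take $n=3$. Half of the time the other two reports agree, so the guess ignores the target and is right with probability $1/2$. Otherwise the guess copies the target's report and is right with probability $p$. Hence $V=1/4+p/2$.

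## V. Leakage of a generic value $k\ge2$

### A. The soft majority rule

With many values, it is hard to estimate the chance that one report changes the winner. We therefore use a rule on which every report has a small, explicit effect.

**Definition 5 (Soft majority).** For $\lambda>0$, let

$$q_w(h)=\frac{e^{\lambda h_w}}{\sum_v e^{\lambda h_v}},\qquad t=e^\lambda-1,\qquad R=\max_w q_w(G).$$

Since $1/k\le R\le1$, we can write $R=k^{-U}$ with a random $U\in[0,1]$.

The variable $U$ measures how undecided the rule is before the target reports. If $U$ is large, the target's report can move the guess, which gives the rule an advantage. If $U$ is small, some value is already far more frequent than average, so $\mathcal L$ is large by its definition. These two cases give the two lower bounds below.

**Proposition 6 (Bounds from soft majority).** *For every $\lambda>0$,*

$$\mathcal L\le\frac tk+\frac{\ln k}{\lambda n}, \tag{6}$$

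$$\mathcal L\ge\frac tk\;\mathbb E\,\frac{1-R}{1+tR}, \tag{7}$$

$$\mathcal L\ge\frac{\ln k}{\lambda n}\;\mathbb E\,[1-U]. \tag{8}$$

### B. Asymptotic bounds

We never need the distribution of $U$. For a suitable $\lambda$, it cancels from a weighted sum of the two lower bounds.

**Theorem 7 (Order of the leakage for a generic attribute).** *For every $k\ge2$, $n\ge k\ln k$ and $p\in[1/k,1]$,*

$$\frac15\cdot\frac{kp-1}{k-1}\sqrt{\frac{\ln k}{kn}}\;\le\;V-\frac1k\;\le\;3\cdot\frac{kp-1}{k-1}\sqrt{\frac{\ln k}{kn}}.$$

The range $n\ge k\ln k$ is the one in which (2) is derived in [4, Sec. VI-C]. Some restriction is necessary, because $n=1$ gives $\mathcal L=1-1/k$. Balancing the two terms of (6) exactly gives a statement that holds everywhere. It is not needed for Theorem 7.

**Proposition 8 (All dataset sizes).** *For any $n\ge1$ and $k\ge2$, let $\lambda>0$ solve $\lambda(e^\lambda-1)=(k\ln k)/n$, and put $\eta=(\ln k)/(\lambda n)$. Then*

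$$\frac{\rho\,\eta}{9}\le V-\frac1k\le2\rho\,\eta .$$

For $n=k\to\infty$ we have $\lambda\sim\ln\ln k$, so this recovers the familiar order $\ln k/\ln\ln k$ of the maximum load.

## VI. Discussion

- Both theorems come from (5), with different rules. The binomial coefficient in (1) counts pivotal configurations, and the logarithm in (2) is the entropy of a uniform guess.
- Beyond conditioning, the argument uses only convexity and elementary bounds on the exponential. The dependence among the counts $H_w$ needs no separate treatment.
- Vulnerability is an expectation, and we bound it directly. No passage from a high-probability statement is required, and fixed and growing $k$ are handled together.
- The argument does not give the sharp constants or the concentration statements of [5]. Neither is part of (2).

## VII. Conclusion

We gave a self-contained proof of the closed formula and the asymptotic bounds of Jurado et al. Both follow by measuring the effect of the target's report on a guessing rule: majority for binary values, and soft majority in general.

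## Appendix: Proofs

### 1) Proofs of Sec. III

**Proposition 1 (Noise rescales leakage).**

*Proof.* The pairs $(X_i,Y_i)$ are independent, and by (3) each has a symmetric joint law. Hence $Y$ is uniform on $\mathcal K^n$, and

$$\Pr(X_0=w\mid Y,Z)=\frac{1-\rho}{k}+\rho\,\mathbf 1[Y_0=w], \tag{9}$$

since the permutation is independent of $(X,Y)$. As $Y$ is uniform, given $Z$ it is a uniform rearrangement of $Z$. So $\Pr(Y_0=w\mid Z)=H_w/n$, and averaging (9) given $Z$ yields

$$\Pr(X_0=w\mid Z)=\frac{1-\rho}{k}+\rho\,\frac{H_w}{n}. \tag{10}$$

Since $\rho\ge0$, maximizing (10) over $w$ and taking expectations gives (4). ∎

**Proposition 3 (The advantage, computed twice).**

*Proof.* Conditioning $q_{Y_0}(H)$ on $Z$ gives the middle expression of (5), because $\Pr(Y_0=w\mid Z)=H_w/n$. Conditioning on $G$ gives the last one, because $H=G+\mathbf e_{Y_0}$ and $Y_0$ is uniform and independent of $G$. Finally, $\sum_wH_wq_w(H)\le\max_wH_w$, with equality when $q$ guesses a most frequent value. ∎

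### 2) Proof of Sec. IV

**Theorem 4 (Closed formula for a binary attribute).**

*Proof.* Let $\mathcal K=\{\mathtt a,\mathtt b\}$ and $m=\lfloor(n-1)/2\rfloor$. The rule "guess $\mathtt a$ if $H_{\mathtt a}>m$, and $\mathtt b$ otherwise" always picks a most frequent value. By (5),

$$\mathcal L=\frac{\Pr(G_{\mathtt a}\ge m)+\Pr(G_{\mathtt a}\le m)-1}{2}=\frac{\Pr(G_{\mathtt a}=m)}{2}=\frac1{2^n}\binom{n-1}{m}.$$

Now apply (4) with $\rho=2p-1$. ∎

### 3) Proofs of Sec. V

**Proposition 6 (Bounds from soft majority).**

*Proof.* Put $r_w=q_w(G)$. Adding a report $w$ multiplies the weight of $w$ by $1+t$, so $q_w(G+\mathbf e_w)=(1+t)r_w/(1+tr_w)$. Substituting in (5) and using $\sum_wr_w=1$,

$$A(q)=\frac1k\,\mathbb E\sum_w\left(\frac{(1+t)r_w}{1+tr_w}-r_w\right)=\frac tk\,\mathbb E\sum_w r_w\,\frac{1-r_w}{1+tr_w}. \tag{11}$$

Each factor $(1-r_w)/(1+tr_w)$ lies between $(1-R)/(1+tR)$ and $1$. The lower estimate and $\mathcal L\ge A(q)$ give (7). The upper estimate gives $A(q)\le t/k$.

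For (6), Definition 5 gives $\lambda(\max_vH_v-H_w)\le\ln(1/q_w(H))$. By the first equality of (5), and since entropy on $k$ points is at most $\ln k$,

$$\mathcal L-A(q)\le\frac1{\lambda n}\,\mathbb E\sum_wq_w(H)\ln\frac1{q_w(H)}\le\frac{\ln k}{\lambda n}.$$

For (8), the AM–GM inequality gives $\sum_ve^{\lambda G_v}\ge k\,e^{\lambda(n-1)/k}$. Hence

$$(1-U)\ln k=\ln(kR)\le\lambda\Big(\max_wG_w-\frac{n-1}{k}\Big). \tag{12}$$

Given $G$, the target reports a most frequent value of $G$ with probability at least $1/k$. So $\mathbb E\max_wG_w+1/k\le\mathbb E\max_wH_w$, and the right side of (12) has expectation at most $\lambda n\mathcal L$. ∎

**Theorem 7 (Order of the leakage for a generic attribute).**

*Proof.* Put $s=\sqrt{(\ln k)/(kn)}$ and $\lambda=ks$. Then $(\ln k)/(\lambda n)=s$, and $n\ge k\ln k$ says exactly that $\lambda\le1$. For $\lambda,U\in[0,1]$, convexity of the exponential gives

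$$t\le2\lambda,\qquad \frac{t}{1+tR}\ge1-e^{-\lambda}\ge\frac\lambda2,\qquad 1-R\ge1-2^{-U}\ge\frac U2 .$$

Thus (6), (7) and (8) yield, respectively,

$$\mathcal L\le3s,\qquad 4\mathcal L\ge s\,\mathbb E\,U,\qquad \mathcal L\ge s\,(1-\mathbb E\,U).$$

Adding the last two gives $5\mathcal L\ge s$. Now apply (4). ∎

**Proposition 8 (All dataset sizes).**

*Proof.* Here $t/k=(\ln k)/(\lambda n)=\eta$, so (6) gives $\mathcal L\le2\eta$.

Suppose $t\le\sqrt k$. When $U\ge1/2$ we have $R\le k^{-1/2}$, and so

$$\frac{1-R}{1+tR}\ge\frac{1-2^{-1/2}}2>\frac17.$$

Then (7) gives $7\mathcal L\ge\eta\Pr(U\ge1/2)$, while (8) gives $2\mathcal L\ge\eta\Pr(U<1/2)$. Adding them gives $9\mathcal L\ge\eta$.

Suppose instead $t>\sqrt k$. Then $\lambda>(\ln k)/2$, so $\eta<2/n$. Also $\mathbb E\max_wH_w\ge\mathbb E H_{Y_0}=1+(n-1)/k$, so $\mathcal L\ge(1-1/k)/n\ge1/(2n)>\eta/4$.

In both cases, (4) completes the proof. ∎
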